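# Rank Lower Bounds for Learning Stable Koopman Operators with Overshoot

Claude

*Autonomous unpublished manuscript*

**Abstract.** Khosravi's representer theorem reduces the learning of a stable Koopman operator to a finite-dimensional convex program when stability is imposed as $\|K\|\le r<1$. We study the same least-squares problem, with operator norm regularization on an infinite-dimensional Hilbert space, under the usual exponential stability condition $\|K^t\|\le Mr^t$. The value $M=1$ turns out to be the exact limit of the theorem. Fix any $M>1$, one observable, two samples, and a plane that must contain the image of the observable. Under a nondegeneracy assumption, suitable data and small regularization weights force all minimizers to have arbitrarily large rank. In this setting the optimal value is also not semialgebraic in the data and the weight. Without the subspace constraint, one sample can force rank at least of order $M^{1/3}$ for large $M$. The proofs rest on a sharp inequality for contractions with decaying powers. Finally, for the problem without the subspace constraint, we prove an approximate representer theorem whose norm inflation factor is optimal.

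## I. Introduction

Koopman operators describe nonlinear dynamics by linear maps on spaces of observables. Models fitted to data from a stable system can be unstable, so stability is often imposed during learning, usually after restriction to a finite dictionary [2]. Kernel methods avoid this restriction [3], but they rely on a representer theorem to become finite-dimensional.

Khosravi [1] proved such a theorem for a broad class of regularizers and constraints. It covers prior knowledge that the images of the observables lie in a given subspace, and it covers stability in the form $\|K\|\le r<1$. Some minimizer then has rank at most the smaller of the numbers of samples and observables. With operator norm regularization, this minimizer is found by semidefinite programming.

A contraction constraint forbids all transient growth. Exponential stability asks only that $\|K^t\|\le Mr^t$ for some *overshoot* $M\ge1$, and the stability argument in [1, Thm. 13] needs nothing more. Prescribed bounds of this kind are familiar in control [4]. It is therefore natural to ask whether the reduction survives for $M>1$, perhaps with a few extra directions or auxiliary variables.

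Known characterizations of representer theorems [5], [6] concern minimizers in a prescribed span, and so they do not exclude an enlarged reduction. Indeed, many dilation problems with finitely many conditions do have finite-dimensional solutions [7]. The closest results to ours are constrained von Neumann inequalities. Pták and Young [8] identified compressed shifts as extremal among contractions satisfying a polynomial equation, and Haagerup and de la Harpe [9] found the largest numerical radius of a nilpotent contraction. Badea and Cassier [10] extended these results, including estimates when a power is merely small. Sharp resolvent bounds are also known for contractions of given size and spectrum [11]. In our problem the dimension, spectrum and minimal polynomial are all free, and the shift structure has to be deduced from norm bounds.

We show that no enlarged reduction of this kind exists in general. We first prove a sharp inequality for contractions with decaying powers, and show that near-equality forces large rank. For every $M>1$, this gives problems with one observable, two samples and a prescribed image plane whose minimizers have arbitrarily large rank. The optimal value of these problems is not semialgebraic, which also excludes exact semidefinite formulations of fixed size. We then remove the subspace constraint and obtain the rank bound $M^{1/3}/30$ for $M\ge10^8$. Finally, again without the subspace constraint, we show that $k$ times the rank used in [1] reproduces any fit while inflating the norm by at most $\sec(\pi/(k+2))$, and that this factor is optimal.

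## II. Notation and Preliminaries

Unless stated otherwise, $\mathcal H$ is a real, infinite-dimensional Hilbert space. The space of bounded operators on it is $\mathcal L(\mathcal H)$, with operator norm $\|\cdot\|$. We write $\Pi_{\mathcal U}$ for the orthogonal projection onto $\mathcal U$, and $(v\otimes u)w=\langle u,w\rangle v$.

For a contraction $T$ with $\|T^j\|\to0$, let $D=(I-T^*T)^{1/2}$ and $w[j]:=DT^jw$ for $j\ge0$. Telescoping gives the standard shift model [12]:
$$
\langle T^iw,T^iw'\rangle=\sum_{j\ge i}\langle w[j],w'[j]\rangle,\qquad (Tw)[j]=w[j+1]. \tag{1}
$$

A set is *semialgebraic* if it is a finite Boolean combination of polynomial inequalities, and a function is semialgebraic if its graph is. By the Tarski–Seidenberg theorem, quantifying over real variables preserves this property. A semialgebraic set with empty interior lies in the zero set of a nonzero polynomial [13].

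## III. Learning Koopman Operator with Bounded Overshoot

Consider dynamics $x_{i+1}=f(x_i)$, a Hilbert space $\mathcal H$ of observables, and the Koopman operator $g\mapsto g\circ f$. As in [1], evaluation at $x_{i-1}$ is assumed bounded and is represented by $v_i\in\mathcal H$, for $i=1,\dots,n_s$. For observables $g_1,\dots,g_{n_g}$, the data $y_{il}$ are possibly noisy values of $g_l(x_i)$. Let $\mathcal V=\operatorname{span}\{v_i\}$ and $\mathcal G=\operatorname{span}\{g_l\}$.

The hypothesis space $\mathcal F$ is either $\mathcal L(\mathcal H)$ or $\mathcal L_{\mathcal W}=\{K: K\mathcal G\subseteq\mathcal W\}$, where $\mathcal W$ is a finite-dimensional subspace. For $M\ge1$ and $r\in(0,1)$, define
$$
\mathcal S_{M,r}=\{K\in\mathcal L(\mathcal H):\|K^t\|\le Mr^t\text{ for all }t\ge1\}.
$$
Given $\lambda>0$, the learning problem is
$$
\mathcal J^\star=\min_{K\in\mathcal F\cap\mathcal S_{M,r}}\mathcal J(K),\qquad 
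\mathcal J(K)=\mathcal E(K)+\lambda\|K\|^2, \tag{2}
$$
where $\mathcal E(K)=\sum_{i,l}(y_{il}-\langle v_i,Kg_l\rangle)^2$.

For $M=1$, the constraint is $\|K\|\le r$. By [1, Thm. 14], there is then a minimizer of the form
$$
\sum_{i,l}a_{il}\,v_i\otimes g_l, \tag{3}
$$
with $\Pi_{\mathcal W}v_i$ in place of $v_i$ when $\mathcal F=\mathcal L_{\mathcal W}$. Existence of a minimizer carries over to every overshoot.

**Theorem 1.** *Problem (2) has a minimizer for every $M\ge1$.*

*Proof.* See the Appendix. ∎

**Remark 1.** The squared operator norm is not strictly convex, and minimizers need not be unique. Our lower bounds apply to every minimizer.

## IV. A Sharp Inequality for Contractions with Decaying Powers

For an integer $m\ge1$ and $q\in(0,1)$, let
$$
\mathcal T_{m,q}=\{T:\|T\|\le1,\ \|T^{m+j}\|\le q^j\text{ for all }j\ge1\},\qquad \tau=m+\frac{1+q}{1-q}.
$$
If $M=q^{-m}$, then $(q/r)K\in\mathcal T_{m,q}$ exactly when $K\in\mathcal S_{M,r}$ and $\|K\|\le r/q$.

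The extremal operator is a decaying mode that feeds a delay line. On $\mathbb R^{m+1}$, with orthonormal basis $e_0,\dots,e_m$, set
$$
T_\circ e_0=0,\qquad T_\circ e_j=e_{j-1}\ \ (0<j<m),\qquad T_\circ e_m=qe_m+\sqrt{1-q^2}\,e_{m-1}.
$$
Then $I-T_\circ^*T_\circ=e_0\otimes e_0$ and $T_\circ^{m+1}=qT_\circ^m$. Hence $T_\circ\in\mathcal T_{m,q}$ and $\operatorname{rank}T_\circ=m$.

### A. The Basic Identity

We use two choices of a number $c$ and positive numbers $p_0,\dots,p_{m+1}$ satisfying $p_{j-1}+p_{j+1}=2cp_j$, $p_m=1$ and $p_{m+1}=q$.

* **Case A:** $c=1$ and $p_j=1+(m-j)(1-q)$.
* **Case B:** $c=\cos\theta$ and $p_j=\cos((j-\tfrac m2)\theta)/\cos(\tfrac m2\theta)$. Here $\theta\in(0,\frac{\pi}{m+2})$ is chosen, by the intermediate value theorem, so that $p_{m+1}=q$.

Put $\rho_j=p_{j+1}/p_j$ for $0\le j\le m$ and $\rho_j=q$ for $j>m$. Also put
$$
a=2c-q,\qquad \delta=1-qa=1-2cq+q^2>0,\qquad b=\frac{a-\rho_0}{1-q\rho_0}.
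$$

In Case A, $q\le\rho_j<1$ and $b=(p_0+1)/(p_0+q)=1+1/\tau$. In Case B, the formula for $p_j$ also gives $p_{-1}=q$ and $p_0=1$, so $\rho_0=a$ and $b=0$. The ratio $p_{j+1}/p_j=\cos\theta-\sin\theta\tan((j-\frac m2)\theta)$ decreases strictly from $1/q$ at $j=-1$ to $q$ at $j=m$. Thus $q\le\rho_j<1/q$ in both cases.

For $T\in\mathcal T_{m,q}$ and a vector $h$, define
$$
Q(h)=2c\|h\|^2-2\langle Th,h\rangle-b\|Dh\|^2,
$$
$$
u=(I-qT)^{-1}h,\qquad z=(I-2cT+T^2)u,
$$
$$
\eta_j=u[j+1]-\rho_ju[j],\qquad \Delta=\sum_{j\ge0}\|\eta_j\|^2 .
$$
Since $\rho_{j+1}+1/\rho_j=2c$ for $j<m$, we have
$$
z[j]=\eta_{j+1}-\eta_j/\rho_j,\qquad 0\le j<m. \tag{4}
$$

**Lemma 2.** *In both cases,*
$$
Q(h)=q\|z\|^2-\frac{\delta^2}{q}\|T^{m+1}u\|^2+\frac{q\delta}{1-q\rho_0}\|\eta_0\|^2+\delta\sum_{j\ge0}\frac{\|\eta_j\|^2}{\rho_j}. \tag{5}
$$

*Proof.* Write $P(w)=2c\|w\|^2-2\langle Tw,w\rangle$ and $\chi(s)=1-2cs+s^2$. Expanding both sides verifies the polynomial identity
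$$
(2c-s-t)(1-qs)(1-qt)=q\chi(s)\chi(t)+\delta(2c-s-t)+q(1-st)\big[(a-s)(a-t)-\delta\big].
$$
Replace each monomial $s^it^j$ by $\langle T^iu,T^ju\rangle$, as in Agler's hereditary calculus [14]. This gives
$$
P(h)=q\|z\|^2+\delta P(u)+q\|au[0]-u[1]\|^2-q\delta\|u[0]\|^2. \tag{6}
$$

By (1), $P(u)=\sum_j\big(2c\|u[j]\|^2-2\langle u[j],u[j+1]\rangle\big)$. The sum $\sum_j\|\eta_j\|^2/\rho_j$ has the same cross terms. Its coefficient of $\|u[j]\|^2$ is $\rho_0$ for $j=0$, is $2c$ for $1\le j\le m$, and is $q+1/q=2c+\delta/q$ for $j>m$. Therefore
$$
P(u)=\sum_{j\ge0}\frac{\|\eta_j\|^2}{\rho_j}+(2c-\rho_0)\|u[0]\|^2-\frac\delta q\|T^{m+1}u\|^2 .
$$

After substitution in (6), the remaining boundary terms are
$$
\delta(a-\rho_0)\|u[0]\|^2+q\|(a-\rho_0)u[0]-\eta_0\|^2 .
$$
We have $Dh=(1-q\rho_0)u[0]-q\eta_0$ and $\delta+q(a-\rho_0)=1-q\rho_0$. So these terms equal $b\|Dh\|^2+q(1-bq)\|\eta_0\|^2$. Since $1-bq=\delta/(1-q\rho_0)$, identity (5) follows. ∎

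For $T=T_\circ$, take $u=\sum_{j<m}p_je_j+(1-q^2)^{-1/2}e_m$. Then $u[j]=p_je_0$ for $j\le m$ and $u[j]=q^{j-m}e_0$ for $j\ge m$, so all $\eta_j$ vanish. Hence $z[j]=0$ for $j<m$ and $z[j]=\delta u[j]$ for $j\ge m$, which gives $\|z\|=(\delta/q)\|T_\circ^{m+1}u\|$. By (5), in each case the unit vector $h_\circ$ proportional to $(I-qT_\circ)u$ satisfies
$$
Q(h_\circ)=0\quad\text{for }T=T_\circ. \tag{7}
$$

The only negative term in (5) is controlled by the decay of the powers. Let $U_j=j$ in Case A and $U_j=\sin j\theta/\sin\theta$ in Case B. Then $|U_j|\le j$ and $\sum_{j\ge1}U_js^j=s/\chi(s)$ for $|s|<1$. Consequently,
$$
\|T^{m+1}u\|=\Big\|\sum_{j\ge1}U_jT^{m+j}z\Big\|\le\|z\|\sum_{j\ge1}|U_j|q^j,\qquad \sum_{j\ge1}U_jq^j=\frac q\delta. \tag{8}
$$

**Theorem 3.** *For every $T\in\mathcal T_{m,q}$ and every vector $h$,*
$$
\|h\|^2-\|Th\|^2\le\tau\,\|h-Th\|^2. \tag{9}
$$
*Equality holds for $T_\circ$ and the vector $h_\circ$ of Case A. If equality holds for some $h\ne0$, then $\operatorname{rank}T\ge m$.*

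*Proof.* In Case A all $U_j$ are positive and $\rho_j\le1$. Thus (5) and (8) give
$$
\|h-Th\|^2-\frac{\|h\|^2-\|Th\|^2}{\tau}=Q(h)\ge(1-q)^2\Delta. \tag{10}
$$
This proves (9), and (7) gives the stated equality.

If $Q(h)=0$ with $h\ne0$, then all $\eta_j$ vanish. Hence $u[j]=\rho_0\cdots\rho_{j-1}u[0]$, and $u[0]\neq0$ by (1). It follows that $z[j]=0$ for $j<m$ and $z[m]=\delta u[m]\ne0$. The sequence of $T^iz$ therefore has its first nonzero entry at position $m-i$. So $Tz,\dots,T^mz$ are linearly independent. ∎

**Remark 2.** Completing the square turns (9) into the sharp resolvent bound $\|(\frac{\tau}{\tau+1}I-T)^{-1}\|\le\tau+1$ on $\mathcal T_{m,q}$, at a point inside the unit disc.

### B. Rank of Nearly Extremal Operators

A regularized minimizer does not fit the data exactly, so we need a robust version of the equality case.

**Lemma 4.** *Let $m\ge2$, $q\ge\frac12$, $T\in\mathcal T_{m,q}$ and $h\ne0$. In either case, if $\Delta\le(1-q)\|z\|^2/200$, then $\operatorname{rank}T\ge(m-1)/2$.*

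*Proof.* The operator $\chi(T)$ is invertible, so $\zeta:=\sqrt{1-q}\,\|z\|$ is positive. By hypothesis, $\sqrt\Delta\le\zeta/14$. We show that the sequence of $w=(T-qI)z$ is concentrated at position $m-1$.

By (4) and $\rho_j\ge\frac12$, we have $\sum_{j<m}\|z[j]\|^2\le9\Delta$. Hence $\sum_{j\le m-2}\|w[j]\|^2\le36\Delta$. Since $\|\chi(T)\|\le4$,
$$
\sum_{j\ge m}\|w[j]\|^2=\|\chi(T)T^m(T-qI)u\|^2\le16\sum_{j\ge m}\|\eta_j\|^2\le16\Delta .
$$
On the other hand, $\sum_{j\le m}\|z[j]\|^2=\|z\|^2-\|T^{m+1}z\|^2\ge\zeta^2$. Thus $\|z[m]\|\ge\zeta-3\sqrt\Delta$, and $\|w[m-1]\|\ge\zeta-6\sqrt\Delta\ge8\zeta/14$. Therefore
$$
\sum_{j\ne m-1}\|w[j]\|^2\le52\Delta\le\|w[m-1]\|^2. \tag{11}
$$

For $1\le i\le m-1$ and $0\le j\le m-2$, define
$$
H_{ij}=\frac{\langle w[i+j],w[m-1]\rangle}{\|w[m-1]\|^2}
=\frac{\langle T\,T^{i-1}w,\;T^{*j}D\,w[m-1]\rangle}{\|w[m-1]\|^2}.
$$
The second expression shows that $\operatorname{rank}H\le\operatorname{rank}T$. After its columns are reversed, $H$ has unit diagonal, and (11) gives $\|H\|_{\mathrm F}^2\le2(m-1)$. The standard inequality $(\operatorname{tr}H)^2\le\operatorname{rank}(H)\|H\|_{\mathrm F}^2$ now gives the claim. ∎

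## V. Lower Bounds with a Prescribed Image Subspace

This section concerns the following family of problems.

**Assumption 1.** There are two samples and one observable $g$, with $\|g\|=1$. The hypothesis space is $\mathcal L_{\mathcal W}$, where $\mathcal W$ is two-dimensional and contains $g$. For some $\sigma>0$, the sampling map $Vw=(\langle v_1,w\rangle,\langle v_2,w\rangle)$ satisfies $\|Vw\|\ge\sigma\|w\|$ on $\mathcal W$.

For example, whenever $v_1,v_2$ are linearly independent, one may take $\mathcal W=\mathcal V$ and $g=v_1/\|v_1\|$. For $M=1$, every such problem has a minimizer of rank at most one.

Given $M>1$ and $m\ge1$, put $q=M^{-1/m}$ and take $h_\circ$ from Case A. Choose an isometry $\iota:\mathbb R^{m+1}\to\mathcal H$ with $\iota h_\circ=g$ and $\iota T_\circ h_\circ\in\mathcal W$. Define
$$
K_\circ=\frac rq\,\iota T_\circ\iota^*,\qquad y_\circ=VK_\circ g. \tag{12}
$$
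The operator $K_\circ$ is feasible for (2) and has norm $r/q$.

**Theorem 5 (Unbounded Rank).** *Let Assumption 1 hold, $M>1$, and $m\ge\max\{2,\log_2M\}$. Put $\varepsilon=\tau^{-5}/5000$, and suppose that*
$$
0<\lambda\le\sigma^2\varepsilon^2,\qquad \|y-y_\circ\|^2\le\lambda r^2\varepsilon .
$$
*Then every feasible $K$ with $\mathcal J(K)\le\mathcal J^\star+\lambda r^2\varepsilon$ has rank at least $(m-1)/2$.*

*Proof.* Put $\beta=r/q$, and note that $q\ge\frac12$. Comparison with $K_\circ$ gives $\mathcal J(K)\le\lambda\beta^2(1+2\varepsilon)$. Hence $\|K\|\le\beta(1+\varepsilon)$. Since $Kg-K_\circ g\in\mathcal W$, we also have
$$
\sigma\|Kg-K_\circ g\|\le\sqrt{\mathcal E(K)}+\|y-y_\circ\|\le3\beta\sqrt\lambda\le3\beta\sigma\varepsilon .
$$
It follows that $T=K/(\beta(1+\varepsilon))$ belongs to $\mathcal T_{m,q}$ and satisfies $\|Tg-K_\circ g/\beta\|\le4\varepsilon$.

The function $w\mapsto\|g-w\|^2-(1-\|w\|^2)/\tau$ is $6$-Lipschitz on the unit ball. By (7), it vanishes at $K_\circ g/\beta$. Applying (10) to $T$ and $h=g$ therefore gives $(1-q)^2\Delta\le24\varepsilon$.

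It remains to bound $\|z\|$ from below. The Neumann series gives $\|(I-T)^{-1}\|\le m+\frac1{1-q}\le\tau$. Since
$$
g=\big(qI+(1-q)(I-T)^{-1}\big)(I-T)^{-1}z
$$
and $q+(1-q)m+1=(1-q)\tau$, we get $1\le(1-q)\tau^2\|z\|$. Thus
$$
\frac{\Delta}{(1-q)\|z\|^2}\le\frac{24\varepsilon\tau^4}{1-q}\le24\varepsilon\tau^5<\frac1{200},
$$
and Lemma 4 applies. ∎

**Corollary 6.** *Fix $M>1$, $r$ and the objects in Assumption 1. For each integer $N\ge2$, there are rational $y_1,y_2$ and $\lambda>0$, with $O(\log N)$ bits in total, for which every minimizer of (2) has rank at least $N$.*

*Proof.* Take $m=\max\{2N+1,\lceil\log_2M\rceil\}$. Then $\tau=m+\coth\frac{\ln M}{2m}=O(N)$, and $y_\circ$ is bounded because $\|K_\circ\|\le2$. Choose $\lambda$ to be a power of two in $[\sigma^2\varepsilon^2/2,\sigma^2\varepsilon^2]$. Round $y_\circ$ to accuracy $r\sqrt{\lambda\varepsilon}$, which is at least $N^{-O(1)}$. ∎

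Large rank does not by itself exclude a small program for the optimal value, since that program need not store the operator. The next result addresses this possibility.

**Theorem 7 (No Semialgebraic Reformulation).** *Under Assumption 1, the function $(y,\lambda)\mapsto\mathcal J^\star(y,\lambda)$ on $\mathbb R^2\times(0,\infty)$ is semialgebraic if and only if $M=1$.*

*Proof.* For $M=1$, replacing $K$ by $(Kg)\otimes g$ shows that $\mathcal J^\star$ is the minimum of $\|y-Vw\|^2+\lambda\|w\|^2$ over $w\in\mathcal W$ with $\|w\|\le r$. This is semialgebraic.

Let $M>1$ and suppose that $\mathcal J^\star$ is semialgebraic. Then so is
$$
\mathcal A=\big\{(w,q)\in\mathcal W\times(0,1):\ \mathcal J^\star(\tfrac rqVw,\lambda)\le\lambda r^2/q^2\ \text{ for all }\lambda>0\big\}.
$$
Let $\mathcal B$ consist of the pairs $(q,\mu)$ for which $\mu$ is the least real number satisfying
$$
1-\|w\|^2\le\Big(\mu+\frac{1+q}{1-q}\Big)\|g-w\|^2\quad\text{whenever }(w,q)\in\mathcal A. \tag{13}
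$$
The set $\mathcal B$ is semialgebraic and has at most one point above each $q$. Hence a nonzero polynomial $F$ vanishes on it.

We claim that $(M^{-1/m},m)\in\mathcal B$ for every $m\ge1$. Let $q=M^{-1/m}$ and $(w,q)\in\mathcal A$, and let $K_\lambda$ be a minimizer for the data $\frac rqVw$. Then $\|K_\lambda\|\le r/q$ and $\mathcal E(K_\lambda)\le\lambda r^2/q^2$. So $T_\lambda=(q/r)K_\lambda$ lies in $\mathcal T_{m,q}$, and $T_\lambda g\to w$ as $\lambda\downarrow0$. Theorem 3 gives (13) with $\mu=m$.

The vector $w=(q/r)K_\circ g$ satisfies $(w,q)\in\mathcal A$ and gives equality in (13). It differs from $g$, because $1$ is not an eigenvalue of $T_\circ$. Thus no smaller $\mu$ works, which proves the claim.

With $d=\deg F$, the entire function $s\mapsto s^dF(M^{-s},1/s)$ vanishes at every $s=1/m$. It therefore vanishes identically. The functions $s^iM^{-js}$ are linearly independent, so $F=0$, a contradiction. ∎

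**Remark 3.** Consider a program with finitely many variables whose objective and constraints are semialgebraic in those variables and $(y,\lambda)$. Its optimal value is semialgebraic. For $M>1$, Theorem 7 thus excludes every such exact reformulation, including semidefinite programs with auxiliary variables. This holds even if the size and coefficients of the program depend arbitrarily on $M$, $r$, the observable and the sample locations.

## VI. Lower Bound without a Subspace Constraint

When $\mathcal F=\mathcal L(\mathcal H)$, the data no longer determine $Kg$. Case B is suited to this situation, because there $b=0$ and $Q(g)$ involves only $\langle Tg,g\rangle$. We take the observable to be $v_1$, which in a reproducing kernel Hilbert space is the kernel section at the sample.

**Theorem 8.** *Let $\mathcal F=\mathcal L(\mathcal H)$, $n_s=n_g=1$, $g_1=v_1\ne0$, and $M\ge10^8$. There is a datum $y$ such that, for all sufficiently small $\lambda>0$, every minimizer of (2) has rank at least $M^{1/3}/30$.*

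*Proof.* By rescaling $y$ and $\lambda$, we may assume that $g=v_1$ is a unit vector. Let $m=\lfloor(M/2500)^{1/3}\rfloor$, $q=M^{-1/m}$ and $\beta=r/q$. For $M\ge10^8$, we have $m\ge\log_2M$ and $(m-1)/2\ge M^{1/3}/30$. Hence $q\ge\frac12$ and $m(1-q)\ge\frac12\ln M\ge1$.

Use Case B and put $y=\beta c$. By (7), $\langle T_\circ h_\circ,h_\circ\rangle=c$. Embedding $\beta T_\circ$ in $\mathcal H$ with $h_\circ\mapsto g$ gives a feasible operator with zero loss and norm $\beta$. For any minimizer $K$, it follows that $T=K/\beta\in\mathcal T_{m,q}$ and $Q(g)=2(c-\langle Tg,g\rangle)\le2\sqrt\lambda$.

Since $U_j\ge0$ for $j\le m$,
$$
\sum_{j\ge1}|U_j|q^j\le\frac q\delta+2\sum_{j>m}jq^j
=\frac q\delta+\frac{2q}{M}\Big(\frac m{1-q}+\frac1{(1-q)^2}\Big)\le\frac q\delta(1+\kappa),
$$
where $\kappa=4\delta m^2/M\le1$. Now (5), (8) and $1/\rho_j\ge q$ yield $\delta q\Delta\le2\sqrt\lambda+3q\kappa\|z\|^2$. Therefore
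$$
\Delta\le\frac{2\sqrt\lambda}{\delta q}+\frac{12m^2}{M}\|z\|^2
\le\frac{2\sqrt\lambda}{\delta q}+\frac{12}{2500}(1-q)\|z\|^2 .
$$
Moreover, $u=\sum_{j\ge1}U_jT^{j-1}z$ and $\|T^j\|\le Mq^j$, so $1\le2\|u\|\le2M(1-q)^{-2}\|z\|$. Thus $\|z\|$ is bounded below independently of $K$ and $\lambda$. Since $12/2500<1/200$, Lemma 4 applies for all small $\lambda$. ∎

## VII. Approximate Representer Theorem

Although exact rank bounds fail, an approximate statement holds uniformly in $M$. In this section, $\mathcal F=\mathcal L(\mathcal H)$, $n=\min\{n_s,n_g\}$, and $c_k=\cos\frac{\pi}{k+2}$ for $k\ge1$. Let $S_k$ be the nilpotent shift on $\mathbb R^{k+1}$. The unit vector $\xi_k$ with entries proportional to $\sin\frac{j\pi}{k+2}$, $1\le j\le k+1$, satisfies $\langle S_k\xi_k,\xi_k\rangle=c_k$. The upper bound uses the familiar device of tensoring with this shift, and here $\otimes$ denotes the Hilbert tensor product.

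**Theorem 9.** *For every $K\in\mathcal L(\mathcal H)$ and $k\ge1$, there is a nilpotent $K'$ of rank at most $kn$ such that*
$$
\langle v_i,K'g_l\rangle=\langle v_i,Kg_l\rangle\ \text{ for all }i,l,\qquad \|K'^{\,t}\|\le c_k^{-t}\|K^t\|\ \text{ for all }t\ge1 .
$$
*If $K$ minimizes (2), then $c_k^2K'$ is feasible and*
$$
\mathcal J(c_k^2K')-\mathcal J^\star\le\sin^2\!\Big(\frac{\pi}{k+2}\Big)\big(\mathcal J(0)-\mathcal J^\star\big).
$$

*Proof.* Passing to adjoints exchanges the roles of the $v_i$ and the $g_l$, so we may assume that $n=n_g$. On $\mathcal H\otimes\mathbb R^{k+1}$, let $L=c_k^{-1}K\otimes S_k$, and let $\mathcal N$ be the span of the vectors $L^j(g_l\otimes\xi_k)$ with $0\le j\le k$. Since $L^{k+1}=0$, this space is invariant and $\dim L\mathcal N\le kn$.

Choose an isometry $\iota$ from $\mathcal N+\mathcal V\otimes\xi_k$ into $\mathcal H$ with $\iota(w\otimes\xi_k)=w$ for all $w\in\mathcal V+\mathcal G$. Then $K'=\iota L\Pi_{\mathcal N}\iota^*$ has the stated properties.

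Feasibility of $c_k^2K'$ follows from $\|(c_k^2K')^t\|\le c_k^t\|K^t\|$. Writing $Y=[y_{il}]$ and $\hat Y=[\langle v_i,Kg_l\rangle]$, we obtain
$$
\mathcal J(0)-\mathcal J(c_k^2K')\ge2c_k^2\langle Y,\hat Y\rangle-c_k^4\|\hat Y\|_{\mathrm F}^2-\lambda c_k^2\|K\|^2\ge c_k^2\big(\mathcal J(0)-\mathcal J^\star\big).\qquad∎
$$

The norm inflation factor $1/c_k$ cannot be reduced uniformly in $M$, for any $n$ or $k$. For $n=1$ and nilpotent $K'$, this follows from [9], and Gaaya [15] gave a higher-rank version in terms of the nilpotency and defect indices. We need a bound in terms of rank that covers all stable $K'$. We obtain it by counting the phases of a sectorial matrix, in the sense of [16].

**Theorem 10.** *Let $v_1,\dots,v_n$ be linearly independent, let $g_l=v_l$, and let $1<\gamma<1/c_k$. There are $M$ and $K\in\mathcal S_{M,r}$ with the following property. Every $K'$ with rank at most $kn$, spectral radius at most one, and $\langle v_i,K'g_l\rangle=\langle v_i,Kg_l\rangle$ for all $i,l$ satisfies $\|K'\|\ge\gamma\|K\|$.*

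*Proof.* Choose $\ell$ with $c_\ell/\gamma>c_k$. Write $c_\ell/\gamma=\cos\vartheta$ with $0<\vartheta<\frac\pi{k+2}$, and choose $\beta>1$ so large that
$$
2k\arcsin(1/\beta)<\pi-(k+2)\vartheta. \tag{14}
$$
Let $K$ be a copy of $\beta I_n\otimes S_\ell$ in $\mathcal H$, with $\mathbb R^n\otimes\xi_\ell$ identified with $\mathcal V$. Then $\|K\|=\beta$, and $K\in\mathcal S_{M,r}$ for $M=(\beta/r)^\ell$.

Suppose that $K'$ is as stated but $\|K'\|<\gamma\beta$. Restrict $T=K'/(\gamma\beta)$ to the reducing subspace $\mathcal V+\operatorname{ran}K'+\operatorname{ran}K'^*$, of dimension $d$, and complexify. This strict contraction has rank $N\le kn$. Its eigenvalues $\mu_j$ satisfy $|\mu_j|\le1/\beta$, and its compression to $\mathcal V$ is $\cos\vartheta\,I$. Define
$$
A=\cos\vartheta\,(I+T^*T)-T-T^*,\qquad B=\sin\vartheta\,(I-T^*T)\succ0 .
$$
Then $A+\mathrm iB=e^{\mathrm i\vartheta}(I-e^{-\mathrm i\vartheta}T^*)(I-e^{-\mathrm i\vartheta}T)$.

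Write the eigenvalues of $B^{-1/2}AB^{-1/2}$ as $\cot\phi_j$, with $\phi_j\in(0,\pi)$. Taking arguments of determinants gives
$$
\sum_j\phi_j=d\vartheta+\sum_j\big[\operatorname{Arg}(1-e^{-\mathrm i\vartheta}\mu_j)+\operatorname{Arg}(1-e^{-\mathrm i\vartheta}\bar\mu_j)\big]\le d\vartheta+2N\arcsin(1/\beta).
$$
There is no extra multiple of $2\pi$ in the equality, because both sides are continuous along the path $sT$, $0\le s\le1$, and agree at $s=0$.

As quadratic forms, $A=\cot\vartheta\,B$ on $\ker T$ and $A=\cot(\pi-\vartheta)B$ on $\mathcal V$. By the Courant–Fischer theorem, at least $d-N$ of the $\phi_j$ are at least $\vartheta$, and at least $n$ are at least $\pi-\vartheta$. Hence $\sum_j\phi_j\ge n(\pi-\vartheta)+(d-N-n)\vartheta$.

Combining the two bounds gives $n(\pi-2\vartheta)\le N\big(\vartheta+2\arcsin(1/\beta)\big)$. Since $N\le kn$, this contradicts (14). ∎

## VIII. Examples

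**Example 1.** The data in Theorem 5 can be noise-free measurements of a system that satisfies all the imposed side information. The proof uses only $\dim\mathcal H\ge m+1$, so let $\mathcal H$ be the space of linear functions on $\mathbb R^{m+1}$. The system $f(x)=(r/q)T_\circ^{\mathsf T}x$ has Koopman operator $(r/q)T_\circ\in\mathcal S_{M,r}$.

Take $g=h_\circ$ and $\mathcal W=\operatorname{span}\{h_\circ,T_\circ h_\circ\}$. Explicitly,
$$
h_\circ\ \propto\ \Big(\tau,\ \tau-1,\ \dots,\ \tau-m+1,\ \frac{\tau-m}{\sqrt{1-q^2}}\Big).
$$
The space $\mathcal W$ is a plane, because $\langle T_\circ h_\circ,e_0\rangle/\langle h_\circ,e_0\rangle=1-1/\tau$ exceeds both eigenvalues $0$ and $q$ of $T_\circ$. Choose $x_0$ with $\langle h_\circ,x_0\rangle=0$ and $\langle T_\circ h_\circ,x_0\rangle=1$. Then Assumption 1 holds for the samples $x_0,x_1$, and the exact data $(g(x_1),g(x_2))$ equal $y_\circ$.

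For instance, $M=4$ and $m=2$ give $q=\frac12$ and $\tau=5$. For $h=(5,4,2\sqrt3)$ we have $T_\circ h=(4,3,\sqrt3)$, and (9) becomes the equality $53-28=5\cdot5$. △

**Example 2.** Even without a subspace constraint, the form (3) fails for every $M>1$ and every $\lambda>0$. Take one sample and a unit observable $g=v_1$. An operator $\alpha\,g\otimes g$ is feasible only if $|\alpha|\le r$, so its cost is at least $(y-r)^2$ when $y\ge r$.

Choose unit vectors $w_1,w_2$ with $\langle w_1,w_2\rangle=1/M$ and $g\propto w_1+w_2$. The operator $K=rM\,w_1\otimes w_2$ satisfies $\|K^t\|=Mr^t$ and $\langle g,Kg\rangle=r(1+M)/2$. For all large $y$, its cost $(y-r(1+M)/2)^2+\lambda r^2M^2$ is smaller than $(y-r)^2$. △

## IX. Conclusion

For least-squares learning with operator norm regularization, the representer theorem for stable Koopman operators holds at overshoot $M=1$ and fails at every $M>1$. With a prescribed image plane, two samples already exclude both a bound on the rank of minimizers and an exact semialgebraic reformulation. Without that constraint, the worst-case rank grows at least like $M^{1/3}$, while rank $kn$ always comes within $O(k^{-2})\,\mathcal J(0)$ of the optimal value.

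Two questions remain open. We do not know whether the rank is unbounded at fixed $M$ and fixed data size when $\mathcal F=\mathcal L(\mathcal H)$. We also do not know whether a single finite data set can force infinite rank.

## Appendix: Proof of Theorem 1

Let $\mathcal U_0=\mathcal V+\mathcal G$, enlarged by $\mathcal W$ when $\mathcal F=\mathcal L_{\mathcal W}$, and let $d=\dim\mathcal U_0$. Extend it to a sequence $\mathcal U_0,\mathcal U_1,\dots$ of mutually orthogonal $d$-dimensional subspaces of $\mathcal H$.

For a feasible $K$, put $\mathcal K_j=\mathcal U_0+K\mathcal U_0+\dots+K^j\mathcal U_0$. Each $\mathcal K_j\ominus\mathcal K_{j-1}$ has dimension at most $d$. So there is an isometry $\iota$ from the $K$-invariant space $\overline{\bigcup_j\mathcal K_j}$ into $\mathcal H$ that is the identity on $\mathcal U_0$ and maps $\mathcal K_j\ominus\mathcal K_{j-1}$ into $\mathcal U_j$.

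The operator $\tilde K=\iota K\iota^*$ belongs to $\mathcal F$, has the same loss as $K$, and satisfies $\|\tilde K^t\|\le\|K^t\|$. It maps $\mathcal U_j$ into $\mathcal U_0\oplus\dots\oplus\mathcal U_{j+1}$ and vanishes on $(\bigoplus_j\mathcal U_j)^\perp$.

Apply this construction to a minimizing sequence. The resulting operators are bounded by $Mr$ and map each $\mathcal U_j$ into a fixed finite-dimensional space. A diagonal argument therefore gives a strongly convergent subsequence. Its powers also converge strongly, and the operator norm is lower semicontinuous under strong convergence. The limit is thus feasible and attains $\mathcal J^\star$. ∎

## References

[1] M. Khosravi, "Representer theorem for learning Koopman operators," arXiv:2208.01681, 2022.

[2] G. Mamakoukas, I. Abraham, and T. D. Murphey, "Learning stable models for prediction and control," arXiv:2005.04291.

[3] V. R. Kostic, P. Novelli, A. Maurer, C. Ciliberto, L. Rosasco, and M. Pontil, "Learning dynamical systems via Koopman operator regression in reproducing kernel Hilbert spaces," in *Proc. NeurIPS*, 2022.

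[4] D. Hinrichsen, E. Plischke, and F. Wirth, "State feedback stabilization with guaranteed transient bounds," in *Proc. MTNS*, 2002.

[5] A. Argyriou, C. A. Micchelli, and M. Pontil, "When is there a representer theorem? Vector versus matrix regularizers," *J. Mach. Learn. Res.*, vol. 10, 2009.

[6] A. Argyriou and F. Dinuzzo, "A unifying view of representer theorems," in *Proc. ICML*, 2014.

[7] M. Hartz and M. Lupini, "Dilation theory in finite dimensions and matrix convexity," *Israel J. Math.*, vol. 245, 2021.

[8] V. Pták and N. J. Young, "Functions of operators and the spectral radius," *Linear Algebra Appl.*, vol. 29, 1980.

[9] U. Haagerup and P. de la Harpe, "The numerical radius of a nilpotent operator on a Hilbert space," *Proc. Amer. Math. Soc.*, vol. 115, 1992.

[10] C. Badea and G. Cassier, "Constrained von Neumann inequalities," *Adv. Math.*, vol. 166, 2002.

[11] O. Szehr and R. Zarouf, "Maximum of the resolvent over matrices with given spectrum," arXiv:1501.07007, 2015.

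[12] B. Sz.-Nagy and C. Foias, *Harmonic Analysis of Operators on Hilbert Space*. North-Holland, 1970.

[13] J. Bochnak, M. Coste, and M.-F. Roy, *Real Algebraic Geometry*. Springer, 1998.

[14] J. Agler, "An abstract approach to model theory," in *Surveys of Some Recent Results in Operator Theory*, vol. II. Longman, 1988.

[15] H. Gaaya, "On the higher rank numerical range of the shift," arXiv:1005.0391, 2010.

[16] D. Wang, W. Chen, S. Z. Khong, and L. Qiu, "On the phases of a complex matrix," *Linear Algebra Appl.*, vol. 593, 2020.
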